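# An affine-invariant prior for Gaussian mixtures with an unknown number of components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian inference on the number of components of a Gaussian mixture is sensitive to the scales built into the prior. In each dimension $d$, we construct an explicit improper prior on all finite Gaussian mixtures with non-singular covariances. It depends on neither the data nor the sample size $n$. Its posterior is affine equivariant, and is proper for almost every sample with $n\ge d+1$. When the one constant in the prior exceeds a numerical threshold, two guarantees hold for i.i.d. data, with no bound on means or covariances. First, the posterior finds the true number $k$ of components, uniformly over all mixtures whose squared Hellinger distance from smaller mixtures exceeds a constant times $d^2k\min(k,\log n)\log n/n$. For fixed $k$ and $d$ this is of order $\log n/n$, which no procedure can improve when $k=2$. Second, for every Lebesgue density, the posterior satisfies a Hellinger oracle inequality up to a factor polynomial in $d$ and $\log n$. Posterior simulation is not addressed.

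## 1 Introduction

A Gaussian mixture on $\mathbb R^d$ is a density
$$f=\sum_{j=1}^k w_j\phi_j,\qquad w_j\ge0,\quad\sum_{j=1}^k w_j=1,\tag{1}$$
where each $\phi_j$ is a normal density with its own mean and non-singular covariance. Independent improper priors on the $\phi_j$ are ruled out, since a component may receive no observation. Proper priors require a location and a scale. These are often read off the data, and they affect the posterior of $k$ (Richardson and Green, 1997). The Jeffreys prior on all the parameters is no remedy, as its posterior is improper (Grazian and Robert, 2018).

Kamary, Lee and Robert (2018), building on Mengersen and Robert (1996), proposed a solution for $d=1$. They put the prior $1/\sigma$ on the mean and standard deviation of the whole mixture, and a proper prior on the standardised shape, which they describe by compact coordinates. Two observations then give a proper posterior. They left open the design of a multivariate prior. Moreover, propriety does not say whether the prior on the shape is uninformative. We take this to mean that the sample size needed for a correct answer should not depend on where the components lie, or on how their scales compare.

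Existing theory does not give such a guarantee for $k$. Consistency is known at almost every parameter (Nobile, 1994; Miller, 2023), at a fixed true mixture (Chambaz and Rousseau, 2008; Fúquene et al., 2019; Guha et al., 2021), and for separated location mixtures with bounded means (Ohn and Lin, 2023). General contraction theorems rely on prior mass conditions or on finite coverings (Ghosal et al., 2000; Hoffmann et al., 2015). The class of all two-component mixtures is not even totally bounded. Under misspecification, bounds for Bayes procedures involve the Kullback–Leibler divergence (Birgé, 2015), which led Baraud and Birgé (2020) to replace the likelihood. Density estimation bounds that are uniform over all Gaussian mixtures are available for non-Bayesian procedures (Ashtiani et al., 2020; Lecestre, 2023; Compton and Li, 2026).

In this paper, we construct one prior of the Kamary–Lee–Robert form whose ordinary posterior selects $k$ uniformly over separated mixtures (Theorem 2). The same posterior satisfies an oracle inequality, up to logarithmic and dimensional factors, for every density (Theorem 3). The prior is generated by a Markov chain on mixtures, in which components are fitted to imaginary samples of minimal size drawn from the previous mixture.

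Several ingredients are borrowed. Imaginary training samples come from Pérez and Berger (2002), and Markov chains of such samples from Cano et al. (2008). Discounting redundant components is the idea of non-local priors (Johnson and Rossell, 2010; Fúquene et al., 2019). Describing a component through a few of its observations is the compression idea of Ashtiani et al. (2020). The new step is a cancellation between the prior and the likelihood, explained in Section 4, which removes the need for a lower bound on prior mass.

Section 2 defines the prior and Section 3 states the main results. Section 4 gives the inequality behind them, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Construction of the prior

### 2.1 Global mean and covariance

Let $\mathcal G_k$ be the set of densities (1). The *order* $K(f)$ is the least $k$ with $f\in\mathcal G_k$. The representation with $K(f)$ components is unique up to labelling (Yakowitz and Spragins, 1968). We write $h(p,q)=\|\sqrt p-\sqrt q\|_2$, so that $h^2\le\|p-q\|_1\le 2h$ and $h^2\le2$. The *separation* of $f$ is
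$$\Delta(f)=h(f,\mathcal G_{K(f)-1}),$$
with $\Delta(f)=1$ if $K(f)=1$. It is positive, because in an $L^1$-convergent sequence a component of non-vanishing weight can neither escape nor degenerate.

An invertible affine map $\gamma x=\mu+Ax$ sends a density $g$ to its image density $\gamma g$. This action preserves $h$, $K$ and $\Delta$. Every mixture can be written as $\gamma g$, where the *shape* $g$ has mean zero and identity covariance. The right Haar measure
$$\rho(\mathrm d\gamma)=|\det A|^{-d}\,\mathrm d\mu\,\mathrm dA$$
induces the prior $|\Sigma|^{-(d+1)/2}\,\mathrm d\mu\,\mathrm d\Sigma$ on the global mean and covariance. For $d=1$ this is $\mathrm d\mu\,\mathrm d\sigma/\sigma$. The next identity is a case of the results of Berger et al. (1998).

**Lemma 1.** *Let $g$ be a density and let $y_0,\dots,y_d$ be affinely independent. The measure $\prod_i(\gamma g)(y_i)\,\rho(\mathrm d\gamma)$ has mass $|\det(y_1-y_0,\dots,y_d-y_0)|^{-d}$. After normalisation, it makes $\gamma^{-1}y_0,\dots,\gamma^{-1}y_d$ independent with density $g$.*

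### 2.2 Compact coordinates are not enough

Lemma 1 holds for every shape, so it gives no guidance on the shape prior. That choice matters. Consider the single uniform prior of Kamary et al. (2018) for $d=1$ and $k=3$. It has Dirichlet weights, a Beta law for the between-component share of the variance, and a uniform angle for the means. The within-component variance is divided according to a Dirichlet$(a,a,a)$ law, and we allow any $a>0$.

**Proposition 1.** *For this prior there is $c>0$ such that, for every $n\ge2$,*
$$\inf_{p\in\mathcal G_3}\mathbb E_p\,\Pr\{h(p,f)\le c\mid X_1,\dots,X_n\}=0.$$

The infimum is approached by
$$p_\varepsilon=\tfrac13\mathcal N(1,1)+\tfrac13\mathcal N(-\varepsilon,\varepsilon^2)+\tfrac13\mathcal N(\varepsilon,\varepsilon^2),\qquad\varepsilon\to0.\tag{2}$$
The prior charges separately for each narrow component, so the posterior merges the two. We therefore want a prior under which a scale, once reached, can be reused cheaply.

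### 2.3 Generations of mixtures

Let $\phi_0$ be the standard normal density. Given a mixture $f$, a new component is produced by one of two moves, each chosen with probability $1/2$.

- **Fit.** Draw $y_0,\dots,y_d$ from $f$ and $Z_0,\dots,Z_d$ from $\phi_0$, all independently. Return $\gamma\phi_0$, where $\gamma$ is the affine map with $\gamma Z_i=y_i$ for all $i$.
- **Zoom.** Pick a component $\mathcal N(\mu,\Sigma)$ of $f$ according to the weights. Draw $U>0$ with density $(1+u)^{-2}$, and then $\mu'\sim\mathcal N(\mu,(1-e^{-2U})\Sigma)$. Return $\mathcal N(\mu',e^{-2U}\Sigma)$.

By Lemma 1, the fit move samples the right Haar posterior of a single Gaussian, given an imaginary sample of minimal size. The zoom move splits a covariance into between and within parts. Averaging its output over $\mu'$ gives back the chosen component.

The Markov kernel $Q(f,\cdot)$ draws an integer $m\ge1$ with probability $2^{-m}$. It then draws uniform weights on the simplex and $m$ independent components as above. Let $W_0$ be the image of $\rho$ under $\gamma\mapsto\gamma\phi_0$. Stopping the chain after a geometric number of generations gives
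$$W=\sum_{i\ge0}2^{-i-1}W_0Q^i,\qquad\text{so that}\qquad W\ge\tfrac12\,WQ.\tag{3}$$

### 2.4 Discounting redundant components

Put
$$\omega(m,t)=d^2\,m\,t\min(m,t),\qquad t(f)=1+\log\frac{2d^2K(f)}{\Delta(f)^2}\ \ge1.$$
For a constant $B>0$, our prior is
$$\Pi(\mathrm df)=e^{-\mathrm{pen}(f)}\,W(\mathrm df),\qquad\mathrm{pen}(f)=B\,\omega(K(f),t(f)).\tag{4}$$
We also consider the simpler prior $\Pi^\circ(\mathrm df)=e^{-Bd^2K(f)}\,W(\mathrm df)$, which does not involve $\Delta$.

**Theorem 1.** *For each $B>0$, each of $\Pi$ and $\Pi^\circ$ is proportional to the image of $\rho\otimes\lambda$ under $(\gamma,g)\mapsto\gamma g$, for a probability $\lambda$ on shapes that charges every order. The posterior is affine equivariant. It is proper for every affinely independent sample of size $d+1$, and for Lebesgue-almost every larger sample. For an affinely independent sample of size $d+1$, all Bayes factors between orders equal one.*

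The last property is exact predictive matching in the sense of Bayarri et al. (2012).

## 3 Uniform properties of the posterior

Let $X=(X_1,\dots,X_n)$ be i.i.d. with density $p$. We write $\Pi[\,\cdot\mid X]$ for a posterior expectation. Below, $B_0$ is a numerical constant, and $C$ depends only on $B$.

### 3.1 The number of components

**Theorem 2.** *Let $B\ge B_0$. For all $d\ge1$, $k\ge1$ and $n\ge d+1$, and for every mixture $p$ of order $k$ such that*
$$\Delta(p)^2\ge C\,\frac{d^2k\min(k,\log n)\log n}{n},\tag{5}$$
*we have*
$$\mathbb E_p\,\Pi\{K(f)\ne k\mid X\}\le Cn^{-2}.$$

Condition (5) is the only restriction on $p$. Components may overlap, lie arbitrarily far apart, or have arbitrarily different covariances. Since the bound is summable, the posterior probability of the true order also tends to one almost surely at every finite Gaussian mixture.

For fixed $k$ and $d$, the threshold in (5) has order $\log n/n$. The classical argument for a bump at an unknown location (see, e.g., Dümbgen and Walther, 2008) shows that this order is needed already for $k=2$.

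**Proposition 2.** *There is $c>0$ such that, for every $d$ and all possibly randomised rules $\hat k_n$,*
$$\liminf_{n\to\infty}\Big[\mathbb P_{\phi_0}(\hat k_n\ne1)+\sup_{K(p)=2,\ \Delta(p)^2\ge c\log n/n}\mathbb P_p(\hat k_n\ne2)\Big]\ge1.$$

### 3.2 Arbitrary densities

**Theorem 3.** *Let $B\ge B_0$. For all $d\ge1$ and $n\ge d+1$, and for every Lebesgue density $p$ on $\mathbb R^d$,*
$$\mathbb E_p\,\Pi[h^2(p,f)\mid X]\le\frac Cn\,\inf_{k\ge1}\ \omega\big(dk+nh^2(p,\mathcal G_k),\ \log n\big).\tag{6}$$
*In particular,*
$$\mathbb E_p\,\Pi[h^2(p,f)\mid X]\le Cd^2(\log n)^2\,\inf_{k\ge1}\Big\{h^2(p,\mathcal G_k)+\frac{dk}n\Big\}.\tag{7}$$
*Inequality (7) also holds for $\Pi^\circ$.*

No separation, moment or Kullback–Leibler condition is imposed. For fixed $k$ and $d$, (6) is of order $\log n/n$ uniformly over $\mathcal G_k$. This order is optimal for $k\ge2$. Indeed, with a faster rate, thresholding the distance from a posterior draw to $\phi_0$ would contradict Proposition 2.

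**Example 3.1.** The proof of Proposition 1 shows that the mixtures (2) have separation bounded below as $\varepsilon\to0$. Under $\Pi$, both their order and their density are therefore recovered at a sample size that does not depend on $\varepsilon$.

**Example 3.2.** Let $p=(1-\alpha)g+\alpha q$, with $g\in\mathcal G_k$ and $q$ any density. Then $h^2(p,g)\le2\alpha$. By (7), the expected posterior mean of $h^2(g,f)$ is at most a constant times $d^2(\log n)^2(\alpha+dk/n)$, however remote or concentrated the outliers are.

## 4 A posterior inequality without prior mass

The prior mass near the truth has no uniform lower bound, and we never estimate it. Instead, let $u_j(f)$ be the probability that $d+1$ draws from $f$ look like a sample from the $j$th true component. The data contain such a sample, so the integrated likelihood of $f$ carries the factor $u_j(f)$. The same factor, up to powers of $n$, bounds from below the chance that a fit move from $f$ recovers that component. By (3), it appears in both the numerator and the denominator of the posterior, and cancels. Observations that belong to no well-populated component cancel in the same way through the zoom move.

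From now on, $\ell=\log n$. The symbols $C_0,C_1,C_2$ and $n_0$ denote numerical constants that do not depend on $B$.

### 4.1 Three lemmas

For $R\ge2(d+1)$, let $\mathcal T_R$ be the set of tuples $(z_0,\dots,z_d)$ such that, for each $i$, $|z_i|^2\le2d+4\log R$ and $z_i$ is at distance at least $1/R$ from the affine hull of the other points. For $\phi=\gamma\phi_0$, put $\mathcal T_R(\phi)=\gamma\mathcal T_R$. This is well defined, since $\mathcal T_R$ is orthogonally invariant.

**Lemma 2.** *Let $\phi$ be a normal density.*

*(a) If $y_0,\dots,y_d$ are independent with densities at most $a\phi$, then $\mathbb P\{y\notin\mathcal T_R(\phi)\}\le2(d+1)a/R$.*

*(b) Given $y\in\mathcal T_R(\phi)$, the fit move returns a density $\phi'$ with $\phi'\ge(1-1/R)\phi$ everywhere, with probability at least $R^{-C_0d^2}$.*

The *log-volume* of $\mathcal N(\mu,\Sigma)$ is $v=\frac12\log\det\Sigma$. For $g=\sum_jw_j\phi_j$ in its minimal representation and a non-empty set $J$ of components, put $g_J=\sum_{j\in J}w_j\phi_j$ and $\bar g_J=g_J/\int g_J$.

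**Lemma 3.** *Let $n\ge\max(n_0,d)$, $\Delta(g)\ge n^{-2}$ and $m=|J|+s\le n$. Let $\phi'_1,\dots,\phi'_s$ be normal densities whose log-volumes differ by at least $n^3$ from each other and from those of the $\phi_j$, $j\in J$. If $f\in\mathcal G_m$ satisfies*
$$f\ge(1-2n^{-6})f^*,\qquad f^*=\frac{n\bar g_J+\phi'_1+\dots+\phi'_s}{n+s},$$
*then $K(f)=m$ and $\Delta(f)\ge n^{-5}$.*

The next lemma uses the bounded substitute for the log-likelihood ratio of Baraud and Birgé (2018),
$$\psi_f=\frac{\sqrt f-\sqrt p}{\sqrt f+\sqrt p}.$$
Bounds of the same kind underlie Lecestre (2023). We include a direct proof.

**Lemma 4.** *Let $p$ be a density and $n\ge2$.*

*(a) For every mixture $f$, $\int f\exp\{h^2(p,f)/64-\psi_f/8\}\le1$.*

*(b) The variable $\Xi=\sup_f\{\sum_{i}\psi_f(X_i)-8C_1d^2K(f)\ell\}$, with the supremum over all mixtures, satisfies $\mathbb E_p\,e^{\Xi/16}\le1$.*

### 4.2 The inequality

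Let $n\ge n_0$, $d^2k\le n$ and $R=n^6$. Fix a density $p$, and a mixture $g=\sum_{j=1}^kw_j\phi_j$ of order $k$ with $\Delta(g)\ge n^{-2}$. Put
$$\eta=h^2(p,g),\qquad\mathcal A=\{g/4\le p\le4g\}.$$

For the analysis only, we label the observations independently. Give $X_i$ the label $0$ if $X_i\notin\mathcal A$. Otherwise give it the label $j$ with probability $w_j\phi_j(X_i)/g(X_i)$. Let $N_j$ be the number of labels equal to $j$, and define:

- $J=\{j\ge1:N_j\ge d+1\}$;
- $I_j$, for $j\in J$, the first $d+1$ indices with label $j$;
- $S$, the set of indices whose label is not in $J$;
- $m=|J|+|S|$, so that $m\le\min(n,N_0+dk)$.

Let $\mathcal E$ be the event that $J\neq\emptyset$ and $X_{I_j}\in\mathcal T_R(\phi_j)$ for all $j\in J$. Finally, put
$$H(f)=\mathrm{pen}(f)+\frac{n\,h^2(p,f)}{64}-C_1d^2K(f)\ell.$$

**Proposition 3.** *In this setting, $\mathbb P(\{J\ne\emptyset\}\setminus\mathcal E)\le n^{-3}$. There is a variable $\zeta\ge0$, with $\mathbb P(\zeta>4x)\le3e^{-x}$ for all $x>0$, such that almost surely on $\mathcal E$*
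$$\log\Pi[e^{H(f)}\mid X]\le B\,\omega(m,t^*)+C_2d^2m\ell+13n\eta+\zeta.\tag{8}$$
*Here $t^*=13\ell$. When $J=\{1,\dots,k\}$ and $S=\emptyset$, one may take $t^*=t(g)+\log4$ instead.*

## 5 Conclusion

An invariant prior on the global mean and covariance, completed by the shape prior in (3) and (4), supports inference on a Gaussian mixture of unknown order in any dimension. For $B\ge B_0$, it selects the order uniformly under the separation condition (5), and it satisfies the oracle inequality (6) for every density.

Several limitations remain. The constant $B_0$ given by our proofs is large. Evaluating $\Delta$ requires a minimisation, and we offer no sampler for the posterior. We do not claim that the dependence on $d$ and $k$, or the factor multiplying the approximation error in (7), is optimal. Finally, for $n>d+1$ propriety is proved only outside a Lebesgue null set, so rounded data with ties need separate treatment.

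# Supplementary material

In Sections A to E, $C$ is a numerical constant that may change from line to line. In Sections F and G it may depend on $B$.

## A Proofs of Lemma 1 and Theorem 1

Write $\gamma^{-1}x=b+Vx$. The measure $|\det A|^{-d}\mathrm dA$ is invariant under inversion, and $b=-V\mu$. Hence $\rho(\mathrm d\gamma)=|\det V|^{-d-1}\,\mathrm db\,\mathrm dV$, and
$$\prod_{i=0}^d(\gamma g)(y_i)\,\rho(\mathrm d\gamma)=\prod_{i=0}^dg(b+Vy_i)\,\mathrm db\,\mathrm dV.$$
The linear map $(b,V)\mapsto(b+Vy_i)_i$ has Jacobian $|\det(y_1-y_0,\dots,y_d-y_0)|^d$. This proves Lemma 1.

Both moves commute with affine maps. So $W$ is the image of $\rho\otimes\lambda_0$, where $\lambda_0$ is the law of the stopped chain started at $\phi_0$. Let $\gamma_g$ be the affine map given by the mean of $g$ and the symmetric square root of its covariance. Then $\gamma g=(\gamma\gamma_g)(\gamma_g^{-1}g)$. By right invariance of $\rho$, we may replace $g$ by its shape $\gamma_g^{-1}g$.

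The factors defining $\Pi$ and $\Pi^\circ$ are invariant, positive and at most one. They therefore only reweight the law of the shape. Every order is charged, since independent moves give distinct components almost surely. Left translation multiplies $\rho$ by a constant, which gives equivariance.

By Lemma 1, the marginal density of $d+1$ affinely independent points is finite and does not depend on the shape. This gives propriety and the statement on Bayes factors. For larger $n$, the marginal density is positive, and integrating out the last $n-d-1$ points gives that finite value. It is therefore finite almost everywhere. ∎

## B Proof of Lemma 2

By equivariance, take $\phi=\phi_0$.

(a) Under $\phi_0$ we have $\mathbb E\,e^{|Z|^2/4}=2^{d/2}$, so $\mathbb P(|Z|^2>2d+4\log R)\le1/R$. A slab of half-width $1/R$ also has probability at most $1/R$. Apply these two bounds to each point, conditionally on the others, and multiply by $a$.

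(b) Put $\delta=R^{-2}$, and suppose that
$$|Z_i-(1-\delta)y_i|\le R^{-5},\qquad 0\le i\le d.$$
Each of these balls contains a cube of side $R^{-6}$. On that cube $|z|^2\le4d+8\log R+2$, so $\phi_0\ge R^{-Cd}$. The event thus has probability at least $R^{-C_0d^2}$.

Since $y\in\mathcal T_R$, we have $|y_i|\le R$, and the barycentric coordinates with respect to $y$ satisfy $|\beta_i(x)|\le R(|x|+R)$. As $\gamma^{-1}x=\sum_i\beta_i(x)Z_i$,
$$|\gamma^{-1}x-(1-\delta)x|\le(d+1)R^{-4}(|x|+R)\le\tfrac\delta2(|x|+1).$$
It follows that the linear part $V$ of $\gamma^{-1}$ has all singular values at least $1-2\delta$. It also follows that $|\gamma^{-1}x|\le(1-\delta/2)|x|+\delta/2$, so that $|\gamma^{-1}x|^2\le|x|^2+\delta$ by convexity. Therefore
$$\phi'(x)=|\det V|\,\phi_0(\gamma^{-1}x)\ge(1-2\delta)^de^{-\delta}\phi_0(x)\ge(1-1/R)\,\phi_0(x).\qquad∎$$

## C Proof of Lemma 3

The case $m=1$ is trivial. For $m\ge2$ we use two facts.

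First, let $q$ be a non-negative combination of fewer than $|J|$ normal densities. Then
$$\|\bar g_J-q\|_1\ge n^{-4}/2.\tag{9}$$
This is clear if $q=0$. Otherwise, normalising $q$ at most doubles the distance. Substituting the normalised $q$ for $\bar g_J$ in $g$ gives a mixture of smaller order, whose $L^1$ distance from $g$ is at least $\Delta(g)^2\ge n^{-4}$.

Second, if $\phi$ and $\phi'$ are normal densities with log-volumes $v\le v'$, then
$$\int\min(\phi,\phi')\le\|\sqrt{\phi'}\|_\infty\int\sqrt\phi=2^{d/2}e^{-(v'-v)/2}.\tag{10}$$

Let $f^-\in\mathcal G_{m-1}$, and form a graph on the components of $f^*$ and $f^-$, which number fewer than $2n$. Join two components when their log-volumes differ by less than $n^2/2$. Also join all the $\phi_j$, $j\in J$, to each other. Along a simple path of edges of the first kind, the log-volume changes by less than $n^3$. So the connected class of each $\phi'_i$ contains no other component of $f^*$.

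By counting, in one of the $s+1$ classes that meet $f^*$, the mixture $f^-$ has fewer components than $f^*$. Write $f^*-f^-=q_1+q_2$, where $q_1$ collects the terms in that class. Either $q_1=\phi'_i/(n+s)$, or (9) applies. In both cases $\|q_1\|_1\ge n^{-4}/4$. Applying (10) to at most $n^2$ pairs gives
$$\|f^*-f^-\|_1\ge\|q_1\|_1-\int\min(|q_1|,|q_2|)\ge\tfrac14n^{-4}-n^22^{n/2}e^{-n^2/4}.$$
Finally, $\|f-f^*\|_1\le4n^{-6}$. For $n\ge n_0$ we get $\|f-f^-\|_1\ge2n^{-5}$, and hence $h(f,f^-)\ge n^{-5}$. ∎

## D Proof of Lemma 4

Write $h=h(p,f)$. Since $\sqrt p/(\sqrt f+\sqrt p)=(1-\psi_f)/2$ and $\psi_f(\sqrt f-\sqrt p)\ge0$,
$$\int p\,\psi_f\le\frac12\int\sqrt p\,(\sqrt f-\sqrt p)=-\frac{h^2}4,\qquad\int p\,\psi_f^2\le h^2.\tag{11}$$

(a) Exchanging $p$ and $f$ gives $\int f\psi_f\ge h^2/4$ and $\int f\psi_f^2\le h^2$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, we get $\int fe^{-\psi_f/8}\le1-h^2/64$, which implies (a).

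(b) Fix $K\le n$ and $2n$ points at which $p>0$. We first show that the vectors of values of $\psi_f$, $f\in\mathcal G_K$, lie within sup-distance $1/n$ of a set of at most $n^{Cd^2K}$ vectors in $[-1,1]^{2n}$.

Repeating components if necessary, write
$$\psi_f=\Psi\Big(\sum_{l=1}^K e^{q_l}/p\Big),\qquad\Psi(u)=1-\frac2{1+\sqrt u},$$
where each $q_l$ is a quadratic polynomial. Cap each summand at $16n^2$, and then round it down to a multiple of $1/(16Kn^2)$. We have $1-\Psi(u)\le2/\sqrt u$ and $|\Psi(u)-\Psi(u')|\le2|u-u'|^{1/2}$, so each operation changes $\psi_f$ by at most $1/(2n)$.

The rounded values of one summand are determined by the membership of $q_l$ in at most $512n^6$ half-spaces, in a space of dimension at most $3d^2$. Since $N$ half-spaces in $\mathbb R^D$ produce at most $(N+1)^D$ membership patterns, the covering claim follows.

We now symmetrise with an offset, as in Liang et al. (2015). Let $X'$ be an independent copy of $X$, and put $a_i=\psi_f(X_i)$, $b_i=\psi_f(X_i')$ and $\chi(u)=u+u^2/8$. By (11),
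$$a_i\le\mathbb E\big[\chi(a_i)-\chi(b_i)-(a_i^2+b_i^2)/8\ \big|\ X\big].$$
Let $\varepsilon_i$ be independent random signs. Jensen's inequality and the exchangeability of each pair $(X_i,X_i')$ give
$$\mathbb E\exp\Big\{\frac1{16}\sup_{\mathcal G_K}\sum_ia_i\Big\}\le\mathbb E\exp\Big\{\frac1{16}\sup_{\mathcal G_K}\sum_i\Big(\varepsilon_i\big(\chi(a_i)-\chi(b_i)\big)-\frac{a_i^2+b_i^2}8\Big)\Big\}.$$
The suprema are measurable, by continuity in the parameters.

Condition on $(X,X')$. Passing to the covering set changes the inner sum by at most $3$. For fixed $a,b\in[-1,1]$,
$$\mathbb E\,e^{\varepsilon_1(\chi(a)-\chi(b))/16}\le e^{(\chi(a)-\chi(b))^2/512}\le e^{(a^2+b^2)/128},$$
so each covering vector contributes at most one. The expectation is therefore at most $n^{Cd^2K}$.

For $K>n$ the same bound follows from $\psi_f\le1$. Taking $C_1$ large enough and summing over $K$ gives $\mathbb E\,e^{\Xi/16}\le\sum_{K\ge1}n^{-K}\le1$. ∎

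## E Proof of Proposition 3

**Step 1: preliminary bounds.** Outside $\mathcal A$ we have $(\sqrt p-\sqrt g)^2\ge\max(p,g)/4$. On $\mathcal A$ we have $(p-g)^2/g\le9(\sqrt p-\sqrt g)^2$. Hence
$$\int_{\mathcal A^c}\max(p,g)\le4\eta,\qquad\int_{\mathcal A^c}p+\int_{\mathcal A}\frac{p^2}g\le1+13\eta.\tag{12}$$
So $\Lambda=\prod_{i:X_i\in\mathcal A}(p/g)(X_i)$ satisfies $\mathbb E\Lambda\le e^{13n\eta}$.

Let $\pi_j$ be the probability of label $j\ge1$. Given the labels, the observations with label $j$ are independent, with density at most $4\phi_j/\pi_j$. Also $\mathbb P(j\in J)\le n\pi_j$. By Lemma 2(a),
$$\mathbb P(\{J\ne\emptyset\}\setminus\mathcal E)\le8nk(d+1)/R\le n^{-3}.$$

**Step 2: the denominator.** Put $L(f)=\prod_if(X_i)$ and $s=|S|$. Let $u_j(f)$ be the probability of $\mathcal T_R(\phi_j)$ under $f^{\otimes(d+1)}$, and set
$$D=\int\prod_{j\in J}u_j(f)\prod_{i\in S}f(X_i)\,W(\mathrm df).$$
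We claim that, when $J\neq\emptyset$,
$$\int L\,\mathrm d\Pi\ \ge\ n^{-Cd^2m}\,e^{-B\omega(m,t^*)}\,D\prod_{i\notin S}g_J(X_i).\tag{13}$$

Fix $f$, and draw $f'$ from $Q(f,\cdot)$. Require that $m$ components be drawn, which has probability $2^{-m}$. Index them by the disjoint union of $J$ and $S$, and impose three further requirements.

1. Each weight is at least $1-1/R$ times the corresponding weight of $f^*$ in Lemma 3. This has probability $R^{-(m-1)}$.
2. For $j\in J$, the component comes from a fit move and dominates $(1-1/R)\phi_j$. By Lemma 2(b), this has probability at least $\frac12R^{-C_0d^2}u_j(f)$ for each $j$.
3. For each $i\in S$ in turn, the component $\phi'_i$ comes from a zoom move. Its log-volume differs by at least $n^3$ from those of the $\phi_j$, $j\in J$, and of the earlier zoomed components.

Consider requirement 3 for one index $i$. Given the earlier components and the chosen component of $f$, it excludes a set of values of $U$ of total length at most $2n^4$. The density of $U$ is decreasing, so the remaining values have probability at least $1/(1+2n^4)$. For each value of $U$, averaging $\phi_i'$ over $\mu'$ returns the chosen component. Hence, for fixed data,
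$$\mathbb E\big[\phi'_i(X_i)\,\mathbf 1\{\text{requirement 3 holds for }i\}\ \big|\ \text{earlier components}\big]\ge\frac{f(X_i)}{6n^4}.\tag{14}$$

When all the requirements hold, $f'\ge(1-2/R)f^*$. Since $\bar g_J\ge g_J$ and $(n/(n+s))^n\ge e^{-s}$, this gives
$$L(f')\ge\tfrac12\,(2en)^{-s}\prod_{i\notin S}g_J(X_i)\prod_{i\in S}\phi'_i(X_i).$$

By Lemma 3, $K(f')=m$ and $t(f')\le13\ell$. If $J=\{1,\dots,k\}$ and $S=\emptyset$, then $f^*=g$ and $h(f',g)\le2n^{-3}\le\Delta(g)/2$. In that case $\Delta(f')\ge\Delta(g)/2$, so $t(f')\le t(g)+\log4$. In both cases $\mathrm{pen}(f')\le B\omega(m,t^*)$.

Integrate over $f'$, applying (14) from the last zoomed component to the first. We obtain
$$\int L(f')e^{-\mathrm{pen}(f')}Q(f,\mathrm df')\ge n^{-Cd^2m}e^{-B\omega(m,t^*)}\prod_{j\in J}u_j(f)\prod_{i\in S}f(X_i)\prod_{i\notin S}g_J(X_i).$$
Integrating against $W$ and using (3) proves (13). Clearly $D>0$, and (13) together with Theorem 1 shows that $D<\infty$ almost surely on $\mathcal E$.

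**Step 3: the numerator.** Call $\kappa=(S,J,(I_j)_{j\in J})$ the configuration. It uses $r=s+(d+1)|J|$ indices, where $1\le r\le2dm$. Let $\mathcal R$ be the set of remaining indices, and put
$$F(f)=\sum_{i\in\mathcal R}\Big\{\frac{h^2(p,f)}{64}-\frac{\psi_f(X_i)}8\Big\},\qquad p_J=\mathbf 1_{\mathcal A}\,p\,\frac{g_J}g.$$
Define $Y=0$ outside $\mathcal E$, and on $\mathcal E$ define
$$Y=\frac{\int L(f)\,e^{F(f)}\,W(\mathrm df)}{D\prod_{i\notin S}p_J(X_i)}.$$

Fix a value of $\kappa$. Restricted to the event that this value and $\mathcal E$ both occur, the law of $X$ has density at most
$$\prod_{i\in S}p(x_i)\prod_{i\notin S}p_J(x_i)\prod_{j\in J}\mathbf 1\{x_{I_j}\in\mathcal T_R(\phi_j)\}.$$
Integrate $Y$ against this bound, using Tonelli's theorem. The factors $p_J$ cancel, and $D$ depends only on $x_S$. For fixed $f$, each coordinate in $\mathcal R$ contributes at most one, by Lemma 4(a). Each block $x_{I_j}$ contributes $u_j(f)$. The integral over $f$ is then at most $D$, which cancels the denominator. What is left is at most $\int\prod_{i\in S}p(x_i)\,\mathrm dx_S=1$.

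So each configuration contributes at most one to $\mathbb EY$. At most $(n(k+1))^r\le n^{3r}$ configurations use $r$ indices. Therefore
$$\mathbb E[n^{-4r}Y]\le\sum_{r\ge1}n^{-r}\le1.\tag{15}$$

**Step 4: the ratio.** On $\mathcal E$ we have $\prod_{i\notin S}(p_J/g_J)(X_i)\le4^s\Lambda$, because $p/g\ge1/4$ on $\mathcal A$. By (13) and the definition of $Y$,
$$\Pi[e^{\mathrm{pen}(f)+F(f)}\mid X]\le n^{Cd^2m}\,e^{B\omega(m,t^*)}\,4^s\Lambda Y.$$
Each of the $r$ terms omitted from $F$ is at most one. By the definition of $\Xi$,
$$H(f)\le\mathrm{pen}(f)+F(f)+r+\Xi/8.$$
This yields (8) with
$$\zeta=\log_+(n^{-4r}Y)+\log_+(e^{-13n\eta}\Lambda)+\Xi_+/8.$$
The tail bound on $\zeta$ follows from Markov's inequality, applied with (15), Step 1 and Lemma 4(b). ∎

## F Proof of Theorem 2

Put
$$C_3=C_1+C_2+10,\qquad B_0=2C_3,\qquad M=256e(B+C_3).$$
Assume that $\Delta(p)^2\ge\Delta_0^2$, where $\Delta_0^2=M\omega(k,\ell)/n$. Define
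$$\tau=1+\log\frac{8d^2k}{\Delta_0^2}=1+\log\frac{8n}{M\ell\min(k,\ell)}.$$
Sample sizes below any threshold depending only on $B$ are covered by enlarging $C$. We may therefore assume that $n\ge n_0$ and $1\le\ell/2\le\tau\le\ell$.

The hypothesis implies $d^2k\le n$ and $\Delta(p)\ge n^{-2}$. So Proposition 3 applies with $g=p$, and then $\eta=0$ and $N_0=0$.

For $k\ge2$, deleting component $j$ and renormalising moves $p$ by at most $2w_j$ in $L^1$. Hence $w_j\ge\Delta(p)^2/2$, and this also holds for $k=1$. Thus $nw_j\ge Md^2\ell/2$, and Chernoff's bound gives
$$\mathbb P(N_j\le d)\le e^{-nw_j/8}\le n^{-3}.$$
Outside an event of probability at most $5n^{-2}$, we therefore have $J=\{1,\dots,k\}$, $S=\emptyset$ and $\zeta\le8\ell$, and $\mathcal E$ holds. Since $t(p)+\log4\le\tau$, (8) then gives
$$\log\Pi[e^{H}\mid X]\le B\omega(k,\tau)+(C_2+8)d^2k\ell.\tag{16}$$

It remains to show that every $f$ of order $K\ne k$ satisfies
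$$H(f)\ge B\omega(k,\tau)+(C_2+10)d^2k\ell.\tag{17}$$

*Case 1: $h^2(p,f)\ge\Delta_0^2\max(K,k)/(4ek)$.* This case includes all $f$ with $K<k$, since then $h(p,f)\ge\Delta(p)$. By the choice of $M$,
$$\frac{nh^2(p,f)}{64}\ge B\omega(k,\ell)+C_3d^2\max(K,k)\,\ell,$$
and (17) follows.

*Case 2: $K>k$ and $h^2(p,f)<\Delta_0^2K/(4ek)$.* Since $p\in\mathcal G_{K-1}$, we have $\Delta(f)\le h(p,f)$, and so $t(f)\ge\tau+1$. Thus $\min(K,t(f))\ge\min(k,\tau)+1$, and
$$\mathrm{pen}(f)\ge B\omega(k,\tau)+Bd^2K\tau\ge B\omega(k,\tau)+C_3d^2K\ell.$$
Again (17) follows.

By (16), (17) and Markov's inequality, $\Pi\{K(f)\ne k\mid X\}\le n^{-2}$ outside the exceptional event. The expectation is therefore at most $6n^{-2}$. ∎

## G Proof of Theorem 3

Fix $k$. If $d^2k>n$, or if $n$ is below a numerical threshold, the bound follows from $h^2\le2$. Assume otherwise.

Choose $g\in\mathcal G_k$ with $h(p,g)\le h(p,\mathcal G_k)+n^{-2}$. While $\Delta(g)<n^{-2}$, replace $g$ by a mixture of smaller order within distance $n^{-2}$. After at most $k-1$ replacements,
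$$\Delta(g)\ge n^{-2},\qquad h(p,g)\le h(p,\mathcal G_k)+1/n.$$
We apply Proposition 3 to this $g$, whose order is at most $k$.

Let $f$ have order $K>k$. If $nh^2(g,f)<256C_1d^2K\ell$, then $\Delta(f)\le h(g,f)$ gives
$$t(f)\ge\log\frac n{128C_1\ell}\ge\frac\ell2,$$
and so $\mathrm{pen}(f)\ge C_1d^2K\ell$. Hence every $f$ with $K>k$ satisfies
$$\mathrm{pen}(f)+nh^2(g,f)/256\ge C_1d^2K\ell.$$
Using $h^2(g,f)\le2h^2(p,f)+2\eta$, we obtain
$$H(f)\ge\frac{nh^2(p,f)}{128}-n\eta-C_1d^2k\ell.$$
For $K\le k$ this inequality is immediate, so it holds for all $f$.

By Jensen's inequality and (8), on $\mathcal E$,
$$n\,\Pi[h^2(p,f)\mid X]\le C\big\{\omega(N_0+dk,\ell)+n\eta+\zeta\big\}.\tag{18}$$
If $J=\emptyset$, then $n=m\le N_0+dk$, and (18) holds trivially. The remaining event has probability at most $n^{-3}$.

By (12), $N_0$ is binomial with mean at most $4n\eta$. Since $\omega(x,\ell)=d^2\ell\min(x^2,x\ell)$, the first two moments of $N_0$ give
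$$\mathbb E\,\omega(N_0+dk,\ell)\le C\,\omega(dk+n\eta,\ell).$$
Also $n\eta\le2nh^2(p,\mathcal G_k)+2$ and $\mathbb E\zeta\le12$. Taking expectations in (18) proves (6), and (7) follows.

For $\Pi^\circ$, repeat Section E with $F/\ell$ in place of $F$. By Jensen's inequality, Lemma 4(a) remains true when its exponent is divided by $\ell\ge1$. In (13), the term $B\omega(m,t^*)$ becomes $Bd^2m$. Since $B\ge C_1$,
$$\frac{nh^2(p,f)}{64\ell}\le Bd^2K(f)+\frac{F(f)}\ell+r+\frac{\Xi_+}8.$$
Step 4 and Jensen's inequality then give, on $\mathcal E$,
$$n\,\Pi^\circ[h^2(p,f)\mid X]\le C\ell\,(d^2m\ell+n\eta+\zeta).$$
Taking expectations as above proves (7) for $\Pi^\circ$. ∎

## H Proof of Proposition 1

We first locate the mixtures that are close to (2). Suppose that $\varepsilon\to0$ and $h(f,p_\varepsilon)\to0$ along a sequence, with $f\in\mathcal G_3$. Pass to a subsequence along which the weights converge and each component converges vaguely, both at the original scale and after dilation by $1/\varepsilon$. Each limit is a normal law, a point mass or zero. No component has a non-degenerate normal limit at both scales.

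At the two scales, the limits of $f$ are
$$\tfrac13\mathcal N(1,1)+\tfrac23\delta_0\qquad\text{and}\qquad\tfrac13\mathcal N(-1,1)+\tfrac13\mathcal N(1,1).$$
By identifiability, one component converges at the first scale and two at the second, with the correct weights and parameters. So there is $c>0$ such that, for all small $\varepsilon$, the condition $h(f,p_\varepsilon)\le c$ confines
$$(w,\ \mu_1,\ \sigma_1,\ \mu_2/\varepsilon,\ \sigma_2/\varepsilon,\ \mu_3/\varepsilon,\ \sigma_3/\varepsilon),$$
up to labelling, to a fixed small neighbourhood of its true value.

In the parameters $(w_j,\mu_j,\sigma_j)$, the prior density is $(\sigma_1\sigma_2\sigma_3)^{2a-1}$ times a second factor. That factor is continuous and positive wherever the weights, the between-component variance and the total within-component variance are positive. Hence $\{h(f,p_\varepsilon)\le c\}$ has prior mass $O(\varepsilon^{2+4a})$.

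Realise the sample as $X_i=\varepsilon Y_i$ for the $N$ observations from the narrow components, and $X_i=Y_i\ne0$ for the others. Here $N$ and $Y$ do not depend on $\varepsilon$. For fixed $(N,Y)$, the likelihood on the above set is $O(\varepsilon^{-N})$.

Now take mixtures with weights near $1/3$, two components near $\mathcal N(1,1)$, and a third with mean in $[-\varepsilon,\varepsilon]$ and standard deviation in $[\varepsilon,2\varepsilon]$. These have prior mass of order $\varepsilon^{1+2a}$, and likelihood at least a positive constant times $\varepsilon^{-N}$. The posterior probability of $\{h(f,p_\varepsilon)\le c\}$ is therefore $O(\varepsilon^{1+2a})$ for almost every $(N,Y)$. Dominated convergence completes the proof. ∎

## I Proof of Proposition 2

It suffices to treat $d=1$. Appending independent standard normal coordinates leaves likelihood ratios unchanged, and cannot reduce the distance to $\mathcal G_1$.

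Put $\sigma=\ell/n$, and let $\phi_u^\sigma$ be the $\mathcal N(u,\sigma^2)$ density. For $u\in[0,1]$ and a small constant $b>0$, set
$$p_u=(1-b\sigma)\phi_0+b\sigma\,\phi^\sigma_u.$$

*Separation.* Uniformly in $u\in[0,1]$ and $|x|\le1$,
$$p_u(u+\sigma x)=\phi_0(u)+b\phi_0(x)+o(1).$$
A normal density $\phi$ with $h^2(\phi,p_u)\le\sigma$ has parameters tending to $(0,1)$, so $\phi(u+\sigma x)=\phi_0(u)+o(1)$. Integrating over $[u-\sigma,u+\sigma]$ gives $\Delta(p_u)^2\ge c\sigma$ for large $n$, with $c=c(b)>0$.

*Indistinguishability.* For large $n$ and a numerical constant $C$, the product formula for normal densities gives
$$\int\frac{p_up_v}{\phi_0}\le1+b^2\sigma^2\int\frac{\phi_u^\sigma\phi_v^\sigma}{\phi_0}\le1+Cb^2\sigma\,e^{-(u-v)^2/(4\sigma^2)}.$$
Consider the likelihood ratio of $\int_0^1p_u^{\otimes n}\,\mathrm du$ to $\phi_0^{\otimes n}$. Since $e^{xy}\le1+ye^x$ for $x\ge0$ and $y\in[0,1]$, its second moment is at most
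$$\int_0^1\!\!\int_0^1\exp\big\{Cb^2\ell\,e^{-(u-v)^2/(4\sigma^2)}\big\}\,\mathrm du\,\mathrm dv\le1+2\sqrt\pi\,\sigma\,n^{Cb^2}.$$
This tends to one when $Cb^2<1$. The total variation distance between the two laws then tends to zero, so the two error probabilities sum to at least $1-o(1)$. ∎
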